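\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Gauss}{\mathrm{Gauss}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\tG}{\tilde{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the set of all wide limits \\ of a deep network with Gaussian weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine every continuous limit that the hidden nodes of a fully connected
network can have as its width $N$ grows, when the weights and biases are
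independent centered Gaussians and the inputs lie on a sphere. The activation
functions need only be measurable. They, and the variances of the parameters,
may depend in any way on the layer and on $N$, and the depth may be anything
that is $o(\log N/\log\log N)$. We show that there are exactly two kinds of
limit. The first is a Gaussian process with a dot-product kernel. The second is
a mixture of Gaussian processes, obtained by applying to the features of a
dot-product kernel a random kernel on Hilbert space whose law is invariant under
rigid motions. Every limit of either kind is attained with at most five hidden
layers and one fixed smooth, bounded activation function.

We also show that the classification fails at depth
$(\frac12+o(1))\log N/\log\log N$.
\end{abstract}

\section{Introduction}

Choosing the weights of a network at random makes each hidden node a random
function of the input. This function is the starting point of training, and it
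is the prior in Bayesian learning. For wide networks it is usually a Gaussian
process \cite{neal,lee,matthews,hanin}, whose covariance follows a deterministic
recursion \cite{poole,daniely}, and precise error bounds are now known
\cite{celli,nica}. A deterministic covariance cannot respond to data, so such a
prior does not learn features \cite{neal,aitchison}, and ways of avoiding it
have long been sought \cite[Section 7]{matthews}. The usual ones change the
distribution of the parameters \cite{neal,favaro,bordino,parhi}, keep some
layers narrow \cite{agrawal,aitchison}, or make the depth proportional to the
width \cite{li}.

All of the Gaussian limit theorems above restrict the activation function
$\phi$. Long and Sedghi \cite{long} asked how far this is necessary. They proved
that the lengths of the hidden vectors have a deterministic limit whenever
$\phi$ is \emph{permissible}: measurable, locally bounded, and of size at most
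$\exp(o(z^2))$. They also found that $\phi(z)=1/z$ gives hidden nodes with a
Cauchy distribution. So Gaussian weights and large width do not by themselves
force a Gaussian limit. What do they force?

This paper answers that question for inputs of equal length. Given the earlier
layers, the preactivations in a layer are independent Gaussian processes with a
common random covariance $K(u,u')$, whose diagonal records the lengths studied
in \cite{long}. We allow all measurable activation functions and all variances,
changing freely with the layer and the width, and we find all limits of $K$ that
are continuous in probability. Let $\Psi$ be a map into Hilbert space with
$\ip{\Psi(u)}{\Psi(u')}=\sum_k a_k\ip{u}{u'}^k$ and $a_k\ge0$. The limits are
exactly
\[
K(u,u')=\ip{\Psi(u)}{\Psi(u')}
\qquad\mbox{and}\qquad
K(u,u')=L(\Psi(u),\Psi(u')),
\]
where $L$ is any continuous random kernel on Hilbert space whose law is
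unchanged by rotations \emph{and translations}. The network itself has no
translation symmetry. The symmetry appears because randomness can be shared
among inputs only after some layer has made their hidden vectors almost
parallel, and a small cap on a sphere is almost flat.

Section~\ref{s:class} proves that there are no other limits.
Section~\ref{s:diversity} shows that all of these occur, and that they can be
reached with a single permissible activation function by choosing the weight
variances. For example, with $w$ a standard Gaussian vector, the kernel
$\exp(-\ip{w}{u-u'}^2)$ is a limit. It describes a random function of one
unknown direction, a basic model of feature learning. In contrast, the kernel
$\ip{w}{u}\ip{w}{u'}$ of a single linear node is not a limit, whatever the
activation functions and variances. The same section shows that our bound on the
depth has the best possible order. The activation functions that we construct
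are artificial. Their purpose is to show that the list of limits cannot be
shortened.

The closest earlier work on which limits are attainable concerns deterministic
kernels. Every dot-product kernel as above comes from some activation function
\cite{daniely,simon}, and activation functions have been fitted to given
Gaussian priors \cite{sendera}. Our proof borrows several classical ideas.
Separating the large terms of a sum from the rest goes back to the theory of
triangular arrays \cite{gk}. Gaussian extremes are asymptotically independent
\cite{sibuya}, but become dependent, with stationary limits, when the
correlations tend to one \cite{husler,kabluchko}; our two cases are analogous.
Periodic features with random phases are used in \cite{rahimi}, and the device
of storing countably many functions in one activation function is from
\cite{maiorov}.

\section{Preliminaries}

\subsection{Notation}

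We write $[n]=\{1,\dots,n\}$, and $Z$ denotes a standard Gaussian variable. The
Hermite polynomials $\He_k$ are normalized so that, for standard Gaussians
$Z,Z'$ with correlation $c$, the mean of $\He_j(Z)\He_k(Z')$ is $c^k$ if $j=k$
and $0$ otherwise. We fix a separable, infinite-dimensional real Hilbert space
$H$ with unit sphere $\Sph$. We regard $\R^d$ as a subspace of $H$, equal to $H$
when $d=\infty$. The positive semidefinite (PSD) order is denoted by $\preceq$.

\subsection{The finite case}

A \emph{network} of width $N$ and depth $D\ge1$ is specified by Borel functions
$\phi_1,\dots,\phi_D:\R\to\R$ and numbers $\sigma_{w,\ell},\sigma_{b,\ell}\ge0$
for $\ell\in[D+1]$. On a unit vector $x_0=u\in\R^d$ it computes
\[
h_\ell=W_\ell x_{\ell-1}+b_\ell\in\R^N\quad(\ell\in[D+1]),\qquad
x_\ell=\phi_\ell(h_\ell)\quad(\ell\in[D]).
\]
The parameters are independent centered Gaussians. The entries of $b_\ell$ have
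variance $\sigma_{b,\ell}^2$, those of $W_1$ have variance $\sigma_{w,1}^2$, and
those of $W_\ell$ for $\ell\ge2$ have variance $\sigma_{w,\ell}^2/N$. (The
inputs $\{-1,1\}^N$ of \cite{long} become unit vectors after division by
$\sqrt N$.) The \emph{kernel} of the network is
\[
K_N(u,u')=\sigma_{b,D+1}^2+\frac{\sigma_{w,D+1}^2}{N}\ip{x_D(u)}{x_D(u')}.
\]
Given $K_N$, the coordinates of $h_{D+1}$ are independent centered Gaussian
processes with covariance $K_N$.

Absorb $\sigma_{w,\ell+1}$ into $\phi_\ell$ and put
$\beta_\ell=\sigma_{b,\ell+1}$. On inputs $u_1,\dots,u_m$, the kernel is then
the last term $G_D$ of a Markov chain, the \emph{Gram process}. It starts from
$G_0(a,b)=\sigma_{b,1}^2+\sigma_{w,1}^2\ip{u_a}{u_b}$ and evolves by
\begin{equation}
\label{e:gram}
G_\ell(a,b)=\beta_\ell^2+\frac1N\sum_{i=1}^N\phi_\ell(h_i^a)\phi_\ell(h_i^b),
\end{equation}
where the rows $(h_i^a)_{a\in[m]}$ are independent samples from
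$\Gauss(0,G_{\ell-1})$. This description involves only inner products, so it
defines $K_N$ on all of $\Sph$.

\subsection{The wide-network limit}

A \emph{random kernel} on a metric space is a family of random variables
$K(y,y')$ whose finite principal submatrices are almost surely PSD. Equality in
law and convergence always refer to finite-dimensional distributions. Put
\[
\rho_K(y,y')=\min\left\{1,\sqrt{K(y,y)+K(y',y')-2K(y,y')}\right\}.
\]
This satisfies the triangle inequality. We call $K$ \emph{continuous} if
$\E\rho_K(y,y')\to0$ as $y'\to y$, which is the same as continuity in
probability.

A random kernel on $\Sph$ is \emph{isotropic}, and a random kernel on $H$ is
\emph{Euclidean}, if its law on a finite list of points depends only on their
pairwise distances. In both cases $\osc_K(\delta)$ denotes $\E\rho_K(y,y')$ for
$|y-y'|=\delta$. Every $K_N$ is isotropic. If $\delta'\le\delta\le1$, then for
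two points of $\Sph$ at distance $\delta'$ there is a third at distance $\delta$
from both. Hence every isotropic $K$ satisfies
\begin{equation}
\label{e:triangle}
\osc_K(\delta')\le2\,\osc_K(\delta)\qquad(0\le\delta'\le\delta\le1).
\end{equation}

We will use the following form of the Arzel\`a--Ascoli theorem, proved in
Appendix~\ref{a:compact}.

\begin{lemma}
\label{l:compact}
Let $K_n$ be random kernels on a separable metric space. Suppose that
$K_n(y,y)$ is tight for each $y$, and that
\[
\lim_{\delta\to0}\limsup_{n\to\infty}\sup_{\dist(y,y')\le\delta}
\E\rho_{K_n}(y,y')=0.
\]
Then a subsequence converges to a continuous random kernel $K$. Along it,
$(K_n(y_a^n,y_b^n))_{a,b}$ converges in law to $(K(y_a,y_b))_{a,b}$ whenever
$y_a^n\to y_a$ for all $a\in[m]$.
\end{lemma}

\subsection{Thompson distance}

For $m\times m$ PSD matrices, the Thompson distance \cite{thompson} is
\[
d_T(G,G')=\inf\{t\ge0:\ e^{-t}G\preceq G'\preceq e^tG\}\in[0,\infty].
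\]
We call a Borel function $F$ of such matrices \emph{$\Lambda$-Lipschitz} if
$|F(G)-F(G')|\le\Lambda\min\{1,d_T(G,G')\}$. When $d_T(G,G')=t$, we have
$\|G-G'\|\le(e^t-1)\min\{\|G\|,\|G'\|\}$. So every smooth, compactly supported
function of the entries is $\Lambda$-Lipschitz for some $\Lambda$.

\section{Classification of the limits}
\label{s:class}

\begin{definition}
A \emph{feature map} is a map $\Psi:\Sph\to H$ such that
$\ip{\Psi(u)}{\Psi(u')}=\sum_{k\ge0}a_k\ip{u}{u'}^k$, where $a_k\ge0$ and
$\sum_ka_k<\infty$.
\end{definition}

Every such sequence has a feature map, namely
$\Psi(u)=(\sqrt{a_k}\,u^{\otimes k})_{k\ge0}$, after identifying
$\bigoplus_kH^{\otimes k}$ with $H$.

\begin{theorem}
\label{t:main}
There is a Schwartz function $\phi_*$ with the following property. For
$2\le d\le\infty$ and any continuous random kernel $K$ on the unit sphere of
$\R^d$, these statements are equivalent.
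\begin{enumerate}
\item[(a)] $K$ is the limit of the kernels of some sequence of networks with
$N\to\infty$ and $D=o(\log N/\log\log N)$.
\item[(b)] For some feature map $\Psi$, the kernel $K$ has the law either of
$\ip{\Psi(u)}{\Psi(u')}$, or of $L(\Psi(u),\Psi(u'))$ for a continuous Euclidean
random kernel $L$ on $H$.
\item[(c)] $K$ is the limit of the kernels of networks, one of each width, with
$D\le5$, no biases, and all $\sigma_{w,\ell}=1$.
\item[(d)] $K$ is the limit of the kernels of networks, one of each width, with
$D\le5$, no biases, and all $\phi_\ell=\phi_*$.
\end{enumerate}
\end{theorem}

The theorem also classifies the limits of a single node. Suppose that, at the
depths in (a), $h_{D+1,1}$ converges to a process that is continuous in
probability. Then $K_N(u,u)$ is tight. Since
$\E\min\{1,\sigma|Z|\}\ge\min\{1,\sigma\}\,\E\min\{1,|Z|\}$, inequality
\eqref{e:triangle} and Lemma~\ref{l:compact} give a subsequence along which
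$K_N$ has a continuous limit. So the continuous limits of a node are exactly the
mixtures of centered Gaussian processes whose covariance is as in (b).

Clearly (c) and (d) each imply (a). That (b) implies (c) and (d) is shown in
Section~\ref{s:diversity}. Here we prove that (a) implies (b). We need a special
case of Gaussian hypercontractivity.

\begin{lemma}[\cite{nelson}]
\label{l:hyper}
If $Z,Z'$ are jointly Gaussian, each standard, with correlation $r$, and
$\Pr(Z\in R)=p$, then $\E[\Pr(Z\in R\mid Z')^2]\le p^{2/(1+r^2)}$.
\end{lemma}

The next lemma says that no activation function can magnify a relative error by
more than a logarithmic factor. Its proof is in Appendix~\ref{a:lip}.

\begin{lemma}
\label{l:lip}
There is a $C$, depending only on $m$, such that the following holds for all
$N\ge2$, $\phi_\ell$ and $\beta_\ell$. If $F$ is $\Lambda$-Lipschitz, then
$G\mapsto\E[F(G_\ell)\mid G_{\ell-1}=G]$ is $(C\Lambda\log N)$-Lipschitz.
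\end{lemma}

Assume (a). By \eqref{e:triangle} and Lemma~\ref{l:compact}, a subsequence of
$K_N$ converges on all of $\Sph$ to a continuous extension of $K$. We may
therefore take $d=\infty$.

We will modify the network so that, until the hidden vector of an input becomes
almost parallel to those of other inputs, its length is decided by a private
random seed. We will show that this leaves the limit unchanged. Continuity then
lets us give the same fixed seed to all inputs, after which the process is
essentially deterministic until the hidden vectors are almost parallel.

Set
\[
\eta=\left(\frac{D\log\log N}{\log N}\right)^{1/4},\qquad
\gamma=\eta^2,\qquad p=N^{\gamma/8-1}.
\]
Then $\eta\to0$, $\gamma\ge(\log N)^{-1/2}$ for large $N$, and
$D\log\log N=o(\gamma\log N)$. Call a quantity \emph{negligible} if it is
$O(N^{-c_0\gamma})$ for some $c_0>0$, with constants depending only on $m$. The
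letter $\eps$ stands for a nonrandom negligible quantity that may change from
line to line, and \emph{w.o.p.}\ means ``outside an event of negligible
probability''. For every constant $C$,
\begin{equation}
\label{e:neg}
(C\log N)^D\eps\mbox{ is negligible, and so tends to }0.
\end{equation}
In particular, factors of $D$ and $1/\gamma$ may be absorbed into $\eps$. By
Markov's inequality, a nonnegative variable with negligible mean is at most
$\eps$ w.o.p.

\subsection{The modified process}

Fix a layer $\ell$ and a variance $v>0$. Let $f(z)=\phi_\ell(\sqrt v\,z)$, and
let $\mu$ be a median of $f(Z)$. Choose $t\ge0$ and a set $R$ with
$\Pr(Z\in R)=p$ such that $|f-\mu|\ge t$ on $R$ and $|f-\mu|\le t$ off $R$.
Using lower quantiles, and breaking ties by the value of $z$, makes these
choices measurable in $v$. Write
\[
f=\mu+f^0+f^1,\qquad f^0=(f-\mu)1_{R^c},\qquad f^1=(f-\mu)1_R,
\]
and define
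\[
\mu+f^0=\sum_k\alpha_k\He_k,\qquad
\tau^2=\E f^0(Z)^2,\qquad s^2=\tau^2+pt^2,\qquad
\Delta(x)=\sum_k\alpha_k^2\left(1-(1-x)^k\right).
\]
Let $\nu$ be the law of $\frac1N\sum_{i=1}^Nf^1(Z_i)^2$ for independent copies
$Z_i$ of $Z$.

We record three facts. First, since $Np=N^{\gamma/8}$,
\begin{equation}
\label{e:t}
|f^0|\le t\qquad\mbox{and}\qquad t^2/N\le\eps s^2.
\end{equation}
Second, w.o.p.\ at least $Np/2$ of the $Z_i$ lie in $R$, so a sample $S$ from
$\nu$ satisfies $S\ge pt^2/2$ w.o.p. Third, $f^0(Z)$ takes each sign with
probability at most $1/2$. By Cauchy--Schwarz, $(\E f^0(Z))^2\le\tau^2/2$, so
$\sum_{k\ge1}\alpha_k^2\ge\tau^2/2$. It follows that
\begin{equation}
\label{e:lower}
\Delta(x)+S\ge\gamma s^2/2\qquad\mbox{if }\gamma\le x\le1\mbox{ and }S\ge pt^2/2.
\end{equation}

A \emph{seed} is a point $\omega\in(0,1)^D$. It determines numbers $v_\ell$ and
power series $\kappa_\ell$ on $(-1,1)$, starting from
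\[
v_0=\sigma_{b,1}^2+\sigma_{w,1}^2,\qquad
v_0\kappa_0(c)=\sigma_{b,1}^2+\sigma_{w,1}^2c.
\]
We take $\kappa_\ell\equiv1$ if $v_\ell=0$, and we put
$\eta_\ell=1-\kappa_\ell(0)$. The seed is \emph{active at time $\ell$} if
$\eta_0,\dots,\eta_\ell\ge\eta$. If it is active at time $\ell-1$, apply the
construction above to layer $\ell$ with $v=v_{\ell-1}$, let $S$ be the
$\omega_\ell$-quantile of $\nu$, and set
\[
v_\ell=\beta_\ell^2+\sum_k\alpha_k^2+S,\qquad
v_\ell\kappa_\ell(c)=\beta_\ell^2+\sum_k\alpha_k^2\kappa_{\ell-1}(c)^k.
\]
The coefficients of $\kappa_\ell$ are nonnegative with sum at most $1$, and
\begin{equation}
\label{e:eta}
v_\ell\eta_\ell=\Delta(\eta_{\ell-1})+S.
\end{equation}
A seed is \emph{good} if $S\ge pt^2/2$ at each of these steps. A uniformly
random seed is good w.o.p.

The \emph{modified process} $\tG_0,\dots,\tG_D$ is defined for any list of pairs
$(u_a,\omega^a)$, $a\in[m]$, with repetitions allowed. Put $\tG_0=G_0$. Given
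$\tG_{\ell-1}$, draw rows $(h_i^a)_a$ from $\Gauss(0,\tG_{\ell-1})$, and let
$\tG_\ell$ be the Gram matrix of the following vectors
$Y_a\in\R^{N+1}\oplus\R^m$. A subscript $a$ marks a quantity that belongs to the
seed $\omega^a$.
\begin{itemize}
\item If $\omega^a$ is not active at time $\ell-1$, let
$B_a=\big(\beta_\ell,(\phi_\ell(h_i^a)/\sqrt N)_{i}\big)$ and $Y_a=B_a\oplus0$.
This is what the network does.
\item If it is active, let $g_i^a=h_i^a/\sqrt{v_{a,\ell-1}}$ and
\[
B_a=\Big(\beta_\ell,\big((\mu_a+f_a^0(g_i^a))/\sqrt N\big)_{i}\Big),\qquad
Y_a=\hat B_a\oplus\sqrt{S_a}\,e_a.
\]
Here $e_a$ is the $a$th basis vector of $\R^m$, and $\hat B_a$ is $B_a$ rescaled
to have squared length $\beta_\ell^2+\sum_k\alpha_{a,k}^2$. (If $B_a=0$, take
$\hat B_a$ along the first coordinate.)
\end{itemize}
In the second case $\tG_\ell(a,a)=v_{a,\ell}$ exactly, so by induction the
$g_i^a$ are standard Gaussians. The restriction of the modified process to a
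sublist is the modified process of that sublist.

\subsection{Comparison with the network}

If $G$ is the Gram matrix of some vectors and $G(a,a)>0$, let $\lambda_a(G)$ be
the squared distance from the $a$th vector to the span of the others, divided by
$G(a,a)$. The following estimate for one layer is proved in
Appendix~\ref{a:layer}. It assumes nothing about the entries that are not
active.

\begin{lemma}
\label{l:layer}
Condition on $\tG_{\ell-1}=G$ and on the first $\ell-1$ coordinates of the
seeds. Let $A$ be the set of entries active at time $\ell-1$, and suppose that
$\lambda_a(G)\ge\gamma$ for all $a\in A$.
\begin{enumerate}
\item[(i)] For any fixed values $S_a\ge pt_a^2/2$, w.o.p.\ every $a\in A$
satisfies $|\hat B_a-B_a|\le\eps s_a$ and
\[
\dist^2\big(Y_a,\mathrm{span}\{Y_b:b\ne a\}\big)
\ge(1-\eps)\big(\Delta_a(\lambda_a(G))+S_a\big).
\]
\item[(ii)] If the $S_a$ are independent with laws $\nu_a$, then every
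$\Lambda$-Lipschitz $F$ satisfies
\[
\big|\E F(\tG_\ell)-\E[F(G_\ell)\mid G_{\ell-1}=G]\big|\le\Lambda\eps.
\]
\end{enumerate}
\end{lemma}

From now on $u_1,\dots,u_m$ are linearly independent, $c_{ab}=\ip{u_a}{u_b}$,
and $\lambda\in(0,1]$ is the least eigenvalue of $(c_{ab})$. Such lists are
dense, so they determine the law of a continuous kernel.

\begin{lemma}
\label{l:compare}
For large $N$ and any good seeds, w.o.p.\ $\lambda_a(\tG_\ell)\ge\gamma$
whenever $\omega^a$ is active at time $\ell$. With independent uniform seeds,
$\tG_D$ converges in law to $(K(u_a,u_b))_{a,b}$.
\end{lemma}

\begin{proof}
We show by induction that
$\lambda_a(\tG_\ell)\ge(1-\eps)^\ell\lambda\eta_{a,\ell}$ at active times. For
$\ell=0$ this follows from $G_0\succeq\sigma_{w,1}^2\lambda I$. The function
$\Delta+S$ is nonnegative, nondecreasing and concave on $[0,1]$. By
\eqref{e:eta}, it satisfies $\Delta(r\eta_{\ell-1})+S\ge rv_\ell\eta_\ell$ for
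$r\in[0,1]$. Lemma~\ref{l:layer}(i) now gives the induction step. Its hypothesis
holds because $(1-\eps)^D\lambda\eta\ge\gamma$ for large $N$. A union bound over
the layers proves the first claim.

Let $F$ be $\Lambda$-Lipschitz, and put $F_\ell(G)=\E[F(G_D)\mid G_\ell=G]$.
Then
\[
\E F(\tG_D)-\E F(G_D)=\sum_{\ell=1}^D
\E\big[F_\ell(\tG_\ell)-F_{\ell-1}(\tG_{\ell-1})\big].
\]
By Lemma~\ref{l:lip}, each $F_\ell$ is $\Lambda(C\log N)^D$-Lipschitz. By the
first claim and Lemma~\ref{l:layer}(ii), each term is at most
$\Lambda(C\log N)^D\eps$ in absolute value. The sum tends to $0$ by
\eqref{e:neg}.
\end{proof}

\subsection{A common seed}

\begin{lemma}
\label{l:seed}
There are good seeds $\omega^*=\omega^*_N$, not depending on the inputs, such
that $\tG_D$ converges in law to $(K(u_a,u_b))_{a,b}$ when every input has the
seed $\omega^*$.
\end{lemma}

\begin{proof}
Let $\varrho(\omega,\omega')$ be the mean of $\rho_{\tG_D}(1,2)$ for the list
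$(u,\omega),(u,\omega')$. It does not depend on $u$. Append $(u',\omega'')$,
where $|u-u'|=\delta\in(0,1]$, and let the three seeds be independent and
uniform. The triangle inequality and Lemma~\ref{l:compare}, applied to the pair
$u,u'$, give
\[
\limsup_N\E\varrho(\omega,\omega')\le2\,\osc_K(\delta).
\]
Since $K$ is continuous, $\E\varrho(\omega,\omega')\to0$. A uniform seed is good
with probability tending to $1$, so we can choose a good $\omega^*$ with
$\E_\omega\varrho(\omega,\omega^*)\to0$.

Now run the modified process on the $2m$ pairs $(u_a,\omega^a)$ and
$(u_a,\omega^*)$, with the $\omega^a$ independent and uniform. The Gram matrix
of the first $m$ final vectors converges to $(K(u_a,u_b))_{a,b}$. The distance
from each of them to its partner tends to $0$ in probability. So the Gram matrix
of the last $m$ has the same limit.
\end{proof}

Give every input the seed $\omega^*$. Let $T$ be the smaller of $D$ and the
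first time at which $\omega^*$ is not active. Then $T$, $v_T$ and $\kappa_T$ are
nonrandom and do not depend on the inputs. After time $T$, the modified process
follows \eqref{e:gram}.

\begin{lemma}
\label{l:determ}
We have $\tG_T(a,a)=v_T$, and w.o.p.\
$|\tG_T(a,b)-v_T\kappa_T(c_{ab})|\le\eps v_T\eta_T$ for all $a\ne b$.
\end{lemma}

\begin{proof}
We find $\delta_\ell$ such that
$|\tG_\ell(a,b)-v_\ell\kappa_\ell(c_{ab})|\le\delta_\ell v_\ell\eta_\ell$ for
$\ell\le T$, starting with $\delta_0=0$. At step $\ell\le T$, write
$x=\tG_{\ell-1}(a,b)/v_{\ell-1}$ and $\bar x=\kappa_{\ell-1}(c_{ab})$, so that
$|x-\bar x|\le\delta_{\ell-1}$. Lemma~\ref{l:compare} gives $x^2\le1-\gamma$.
Also $|\bar x|\le1-\eta_{\ell-1}(1-|c_{ab}|)\le1-\eta\lambda$. Both $|x|$ and
$|\bar x|$ are therefore at most $1-\gamma/2$, which implies
$|x^k-\bar x^k|\le2\delta_{\ell-1}/\gamma$ for all $k$.

The variable $|B_a-B_b|^2=\frac1N\sum_i(f^0(g_i^a)-f^0(g_i^b))^2$ has mean
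$2\sum_k\alpha_k^2(1-x^k)\le4\tau^2$ and variance at most
$16t^2\tau^2/N\le\eps s^4$. With Lemma~\ref{l:layer}(i), this shows that w.o.p.
\[
v_\ell-\tG_\ell(a,b)=\tfrac12|Y_a-Y_b|^2=\sum_k\alpha_k^2(1-x^k)+S\pm\eps s^2.
\]
By definition,
$v_\ell-v_\ell\kappa_\ell(c_{ab})=\sum_k\alpha_k^2(1-\bar x^k)+S$. The two
expressions differ by at most $s^2(2\delta_{\ell-1}/\gamma+\eps)$. By
\eqref{e:lower} and \eqref{e:eta}, $s^2\le2v_\ell\eta_\ell/\gamma$. So we may
take $\delta_\ell=4\gamma^{-2}(\delta_{\ell-1}+\eps)$. Since
$\gamma^{-2}\le\log N$, \eqref{e:neg} shows that $\delta_T$ is negligible.
\end{proof}

\subsection{The two kinds of limit}

After passing to a subsequence, one of the following cases holds for all $N$.

\medskip\noindent{\bf The case $T=D$.}
By Lemmas~\ref{l:seed} and~\ref{l:determ}, $v_D$ converges, and
$K(u,u')=\lim_Nv_D\kappa_D(\ip{u}{u'})$ for $u'\ne\pm u$. Along a further
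subsequence the coefficients of $v_D\kappa_D$ converge to a nonnegative summable
sequence $(a_k)$. So $K(u,u')=\sum_ka_k\ip{u}{u'}^k$ for $u'\ne\pm u$, and by
continuity for all $u,u'$. This is the first alternative in (b).

\medskip\noindent{\bf The case $T<D$.}
Now $\zeta=\sqrt{\eta_T}<\sqrt\eta$ tends to $0$. Suppose first that $\zeta=0$
infinitely often. For those $N$, all entries of $\tG_T$ are equal w.o.p., and
hence so are all entries of $\tG_D$. All entries of $K$ then equal one random
variable, and the second alternative in (b) holds with $L$ equal to that
variable. So assume $\zeta>0$, and write
\[
\kappa_T=1-\zeta^2+\zeta^2\bar\kappa_N.
\]
The series $\bar\kappa_N$ has no constant term, and its coefficients are
nonnegative with sum at most $1$. Along a subsequence they converge to those of
a series $\bar\kappa$. Write $\tG_T(a,b)=v_T\ip{\theta_a}{\theta_b}$ with
$\theta_a\in\Sph$. By Lemma~\ref{l:determ},
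\begin{equation}
\label{e:dist}
\zeta^{-2}|\theta_a-\theta_b|^2\to2-2\bar\kappa(c_{ab})
\quad\mbox{in probability, for }a\ne b.
\end{equation}

Let $J_N$ be the isotropic kernel on $\Sph$ obtained by running steps
$T+1,\dots,D$ of \eqref{e:gram} from $v_T\ip{\theta}{\theta'}$. Then $\tG_D$ has
the law of $(J_N(\theta_a,\theta_b))_{a,b}$, with $J_N$ independent of the
$\theta_a$. In particular, the diagonal of $J_N$ is tight.

Take two inputs at distance $\delta\in(0,1]$. Since
$\bar\kappa(c_{12})\le c_{12}$, \eqref{e:dist} shows that
$\zeta\delta/2\le|\theta_1-\theta_2|\le1$ with probability tending to $1$. By
Lemma~\ref{l:seed}, $\E\,\osc_{J_N}(|\theta_1-\theta_2|)\to\osc_K(\delta)$. So
\eqref{e:triangle} gives
\begin{equation}
\label{e:equi}
\limsup_N\ \sup_{\delta'\le\zeta\delta/2}\osc_{J_N}(\delta')\le2\,\osc_K(\delta).
\end{equation}

Next we flatten the cap. The map
$\Exp(y)=e^{-|y|^2/2}(y^{\otimes k}/\sqrt{k!})_{k\ge0}$ takes $H$ into the unit
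sphere of $\bigoplus_kH^{\otimes k}$, which we identify with $\Sph$. It
satisfies $\ip{\Exp(y)}{\Exp(y')}=e^{-|y-y'|^2/2}$, and so
$|\Exp(y)-\Exp(y')|\le|y-y'|$. Therefore
\[
L_N(y,y')=J_N(\Exp(\zeta y),\Exp(\zeta y'))
\]
is a Euclidean kernel, and by \eqref{e:equi} it satisfies the hypotheses of
Lemma~\ref{l:compact}. Along a subsequence, $L_N$ converges to a continuous
Euclidean kernel $L$. None of our choices of subsequence depended on the inputs.

Only the inner products of the $\theta_a$ matter. With probability tending to
$1$ they are all $1-O(\zeta^2)$, and we may then take
\[
\theta_a=\big(\sqrt{1-\zeta^2|y_a|^2},\ \zeta y_a,\ 0,\ 0,\dots\big),
\qquad y_1=0,\quad |y_a|=O(1).
\]
By \eqref{e:dist}, $|y_a-y_b|^2\to2-2\bar\kappa(c_{ab})$ in probability. If we
choose the $y_a\in\R^m$ as the columns of the PSD square root of their Gram
matrix, they converge in probability to nonrandom points $y_a^\infty$. Moreover
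$|\theta_a-\Exp(\zeta y_a)|=O(\zeta^2)=o(\zeta)$. By \eqref{e:equi}, replacing
$\theta_a$ with $\Exp(\zeta y_a)$ does not change the limit. Lemmas
\ref{l:compact} and~\ref{l:seed} now give
\begin{equation}
\label{e:final}
(K(u_a,u_b))_{a,b}\stackrel{\rm law}{=}(L(y_a^\infty,y_b^\infty))_{a,b},\qquad
|y_a^\infty-y_b^\infty|^2=2-2\bar\kappa(c_{ab})\quad(a\ne b).
\end{equation}

If the coefficients of $\bar\kappa$ sum to $1$, these are the distances between
the points $\Psi(u_a)$, where $\Psi$ is the feature map of $\bar\kappa$. This is
the second alternative in (b). If they sum to $\bar\kappa(1)<1$, let
$c_{12}\to1$ in \eqref{e:final}. Continuity of $K$ and $L$ gives $\osc_L(r)=0$
for $r=\sqrt{2-2\bar\kappa(1)}>0$. Any two points of $H$ are joined by finitely
many steps of length exactly $r$, so $\osc_L\equiv0$. All entries of $L$ are
then equal, and the second alternative holds with any $\Psi$. This completes the
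proof that (a) implies (b). \qed

\medskip
When $D=1$ and $\sigma_{b,1}=0<\sigma_{w,1}$, we have $\eta_0=1$, so only the
first case can occur. Thus no rescaling of the Cauchy example of \cite{long} has
a continuous non-Gaussian limit.

\section{Diversity of the limits}
\label{s:diversity}

\subsection{Every kernel on the list occurs}
\label{s:realize}

We show that (b) implies (c). By \eqref{e:triangle} and
Lemma~\ref{l:compact}, it is enough to obtain convergence on a countable dense
subset of $\Sph$. By a diagonal argument, this reduces to the following
proposition, in which distances between laws are in the L\'evy--Prokhorov
metric.

\begin{proposition}
\label{p:realize}
Let $K$ be as in Theorem~\ref{t:main}(b), let $u_1,\dots,u_m\in\Sph$, and let
$\delta>0$. For every large $N$ there is a network of width $N$, with $D\le5$,
no biases, all $\sigma_{w,\ell}=1$ and all $\phi_\ell(0)=0$, whose kernel on
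$u_1,\dots,u_m$ is within $\delta$ in law of $K$.
\end{proposition}

\begin{proof}
Let $(a_k)$ be the coefficients of $\Psi$. For the first kind of limit, take
$D=1$ and a Borel version of $\phi_1=\sum_k\sqrt{a_k}\He_k$ that vanishes at
$0$, and apply the law of large numbers. Now let $K=L(\Psi,\Psi)$. We first
replace $K$ by a finite table. Two layers will then write an index into the
length of the hidden vector, and three more will look the index up.

\medskip\noindent{\bf A finite table.}
Let $\xi=(\xi_1,\dots,\xi_n)$ consist of independent centered Gaussian processes
with covariance $\frac1n\sum_{k\ge1}a_k\ip{u}{u'}^k$. For a positive integer $M$
define the digit
\[
q(z)=\lfloor Mz\rfloor\bmod M^2\in\{0,\dots,M^2-1\},
\]
and apply $q$ to vectors coordinatewise. Let $U$ be uniform on $[0,M)^n$, with
$\xi$, $U$ and $L$ independent. As $M\to\infty$, with probability tending to $1$
all the points $\xi(u_a)+U$ lie in $[0,M)^n$, and then each is within
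$\sqrt n/M$ of $q(\xi(u_a)+U)/M$. As $n\to\infty$,
$|\xi(u_a)-\xi(u_b)|\to|\Psi(u_a)-\Psi(u_b)|$ in probability. Since $L$ is
continuous and Euclidean, we can fix $n$ and then $M$ so that $L$, at the points
$q(\xi(u_a)+U)/M$, is as close in law to $(K(u_a,u_b))_{a,b}$ as we wish.

These points lie in a fixed finite grid, on which $L$ is a random PSD matrix.
Its law is a weak limit of uniform laws on finite lists of PSD matrices. So
there are PSD matrices $\Gamma_0,\dots,\Gamma_{P-1}$, indexed by digit strings,
such that
\begin{equation}
\label{e:table}
\Big(\Gamma_\pi\big(q(\xi(u_a)+U),\,q(\xi(u_b)+U)\big)\Big)_{a,b}
\end{equation}
is within $\delta/2$ in law of $(K(u_a,u_b))_{a,b}$. Here $\pi$ is uniform
modulo $P$ and independent of $\xi$ and $U$.

\medskip\noindent{\bf Writing the index.}
Let $\psi=\sum_{k\ge1}\sqrt{a_k/n}\,\He_k$ and $\phi_1=1+N^{-2}\psi$. Then
\[
h_{2,i}(u)=z_i+N^{-2}\xi_i'(u),\qquad
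z_i=\sum_jW_{2,ij},\qquad \xi_i'(u)=\sum_jW_{2,ij}\psi(h_{1,j}(u)).
\]
Given the first layer, the vectors $(z_i,\xi_i'(u_1),\dots,\xi_i'(u_m))$ are
i.i.d.\ Gaussian, and $z_i$ is standard. By the law of large numbers their
covariance converges in probability to that of
$(Z,\xi_1(u_1),\dots,\xi_1(u_m))$, with $Z$ independent of $\xi_1$.

Take a large number $\Theta$ and a large multiple $J$ of $P$. Cut $[0,\Theta/N)$
into $J$ equal intervals, numbered $j=0,\dots,J-1$. Set
\[
\phi_2(z)=\sqrt{N\,(1+q(N^2z))\,(M^2+1)^j}
\]
on interval $j$, and $\phi_2=0$ elsewhere. Call node $i$ \emph{selected, with
type $j$}, if $z_i$ lies in interval $j$. With probability tending to $1$, all
$|\xi_i'(u_a)|$ are at most $\log N$, and no $z_i$ is within $N^{-2}\log N$ of
an endpoint. In that case $h_{2,i}(u_a)$ lies in interval $j$ exactly when $z_i$
does.

The number of selected nodes converges in law to a Poisson variable with mean
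$\Theta/\sqrt{2\pi}$. For a selected node, the density of $z_i$ is
asymptotically constant on $[0,\Theta/N)$. So its type, its phase
$N^2z_i\bmod M$, and $\xi_i'$ converge jointly to three independent objects: a
uniform type, a uniform phase, and a copy of $\xi_1$. Choose $\Theta$ and then
$J$ so that, with limiting probability at least $1-\delta/4$, there are at least
$n$ selected nodes and their types are distinct. On this event,
\[
v(u_a):=\frac1N|x_2(u_a)|^2=\sum_{i\ {\rm selected}}
\big(1+q(N^2z_i+\xi_i'(u_a))\big)(M^2+1)^{{\rm type}(i)}
\]
belongs to $\mathcal V=[(M^2+1)^J]$.

For $v\in\mathcal V$ with at least $n$ nonzero digits in base $M^2+1$, let
$\pi(v)$ be the sum of their positions modulo $P$. Let ${\bf q}(v)$ list the
first $n$ of these digits, each reduced by $1$. Define
$\Gamma(v,v')=\Gamma_{\pi(v)}({\bf q}(v),{\bf q}(v'))$ if $\pi(v)$ and $\pi(v')$
are defined and equal, and $\Gamma(v,v')=0$ otherwise. This matrix is block
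diagonal and PSD, and it does not depend on $N$. In the limit, the types are
independent of the phases and of the $\xi_i'$, and a nonempty sum of uniform
types is uniform modulo $P$. Hence $(\Gamma(v(u_a),v(u_b)))_{a,b}$ is within
$\delta/4+o(1)$ in law of \eqref{e:table}.

\medskip\noindent{\bf Looking it up.}
Each statement in this step holds with probability tending to $1$, for all $a$
and $i$, given that every $v(u_a)$ is in $\mathcal V$. We use two facts about
$N$ independent standard Gaussians: the largest square is $(2+o(1))\log N$, and
all absolute values lie in $(N^{-2},N^2)$.

Let $\phi_3(z)=z^N$. The variance of $h_{4,i}(u_a)$, given the third layer, is
within a factor $N$ of $\max_jh_{3,j}(u_a)^{2N}$. Therefore
\[
\frac{|h_{4,i}(u_a)|^{2/N}}{2\log N}=v(u_a)+o(1).
\]
Let $\phi_4(z)=N^{4v}$, where $v$ is the least element of $\mathcal V$ nearest
to $|z|^{2/N}/(2\log N)$. Then every coordinate of $x_4(u_a)$ equals
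$N^{4v(u_a)}$. So $h_{5,i}(u_a)=N^{4v(u_a)}g_i$, where the
$g_i=\sum_jW_{5,ij}$ are independent standard Gaussians that do not depend on
$a$.

Finally, put $\psi_v=\sum_{k\in\mathcal V}\Gamma^{1/2}(v,k)\He_k$. Let
$\phi_5(z)=\psi_v(z/N^{4v})$ if $N^{4v-2}<|z|<N^{4v+2}$ with $v\in\mathcal V$,
and $\phi_5(z)=0$ otherwise. By the law of large numbers,
\[
K_N(u_a,u_b)=\frac1N\sum_i\psi_{v(u_a)}(g_i)\psi_{v(u_b)}(g_i)
=\Gamma(v(u_a),v(u_b))+o(1).
\]
On the events used above, almost surely no preactivation is zero, so we may
reset each $\phi_\ell(0)$ to $0$.
\end{proof}

\subsection{One activation function suffices}

We now show that (b) implies (d). Let $\mathcal C$ be the space of continuous
functions with compact support in $\R\setminus\{0\}$. Take a countable set of
smooth members of $\mathcal C$ that is dense in the uniform norm. List it as
$\chi_1,\chi_2,\dots$, with each member repeated infinitely often and with zero
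functions inserted as needed, so that $\chi_j$ is supported in
$\{1/j<|z|<j\}$. Put $n_j=(j!)^2$ and
\[
\phi_*(z)=\sum_j\epsilon_j\,\chi_j(z/n_j).
\]
The sets $\{n_j/j<|z|<jn_j\}$ are disjoint. So $\phi_*$ is a Schwartz function
if the $\epsilon_j>0$ decrease fast enough, and
\begin{equation}
\label{e:star}
\phi_*(n_jz)=\epsilon_j\chi_j(z)\qquad\mbox{if }z=0\mbox{ or }1/j<|z|<j.
\end{equation}

Fix one network from Proposition~\ref{p:realize}, with its width and inputs. We
change it in three steps, each of which moves the law of its kernel by as little
as we wish.

First, apply Lusin's theorem to the law of $h_{\ell,1}(u_1)$, which is the law
of every $h_{\ell,i}(u_a)$. Since $\phi_\ell(0)=0$, it gives a member of
$\mathcal C$ that agrees with $\phi_\ell$ at all $mN$ preactivations with
probability close to $1$. Replace each $\phi_\ell$ by this function.

Second, replace these functions by uniformly close members of the dense set. For
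fixed weights, the kernel converges as the approximation improves, because the
functions being approximated are continuous.

Third, choose indices $j_\ell$ such that $\chi_{j_\ell}$ is the activation
function of layer $\ell$. Choose them so large that, with probability close to
$1$, every nonzero preactivation in layer $\ell$ has absolute value in
$(1/j_\ell,j_\ell)$. By \eqref{e:star}, on this event we get the same kernel
from the activation function $\phi_*$ with
\[
\sigma_{w,1}=n_{j_1},\qquad
\sigma_{w,\ell}=n_{j_\ell}/\epsilon_{j_{\ell-1}}\quad(2\le\ell\le D),\qquad
\sigma_{w,D+1}=1/\epsilon_{j_D}.
\]
The diagonal argument of Section~\ref{s:realize} now gives (d), and completes
the proof of Theorem~\ref{t:main}. \qed

\subsection{Kernels that do not occur}

The list in Theorem~\ref{t:main}(b) is long. It contains
$\exp(-|g(u)-g(u')|^2)$ for any finite vector $g$ of i.i.d.\ centered Gaussian
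processes with a dot-product kernel, and so it contains deep Gaussian processes.
It nevertheless constrains the lengths.

\begin{proposition}
\label{p:positive}
Let $K$ be as in Theorem~\ref{t:main}(b), and let $F$ be bounded and continuous.
Unless $F(K(u,u))$ is almost surely constant, $F(K(u,u))$ and $F(K(u',u'))$ have
strictly positive covariance for all $u,u'$.
\end{proposition}

\begin{proof}
Only the second kind of kernel needs an argument. The covariance of the process
$F(L(y,y))$ is a continuous positive definite function of $|y-y'|$ on $H$. By
Schoenberg's theorem \cite{schoenberg}, every such function equals
$\int_{[0,\infty)}e^{-t|y-y'|^2}\,d\mu(t)$ for a finite positive measure $\mu$.
It is therefore positive everywhere or zero everywhere.
\end{proof}

Consider a network of fixed finite width, with one hidden layer, no biases,
positive weight variances, and a continuous $\phi$ for which $|\phi|$ is not
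constant. Its lengths are random, and they are independent at orthogonal inputs.
By Proposition~\ref{p:positive}, its kernel is not a limit of wide networks of
depth $o(\log N/\log\log N)$, whatever their activation functions and variances.

\subsection{Deeper networks}

\begin{proposition}
\label{p:deep}
There are networks of depth $D=(\frac12+o(1))\log N/\log\log N$, with
permissible activation functions, no biases and all $\sigma_{w,\ell}=1$, whose
kernels converge to a continuous limit that is not as in
Theorem~\ref{t:main}(b).
\end{proposition}

\begin{proof}
Let $k_\ell=2\ell-1$ and $P_\ell=k_1\cdots k_\ell$. Let $n$ be the least integer
with $P_n\ge\sqrt N\log N$, and let $D=n+1$. Since $\log P_n\sim n\log n$, the
depth is as stated. Take $\phi_\ell(z)=z^{k_\ell}/\sqrt{\E Z^{2k_\ell}}$ for
$\ell\le n$, and $\phi_D(z)=1_{\{|z|>1\}}$.

Put $r_0=1$ and $r_\ell(u)=|x_\ell(u)|^2/N$. Then
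$r_\ell=r_{\ell-1}^{k_\ell}(1+\xi_\ell)$ for $\ell\le n$, where $1+\xi_\ell(u)$
is an average of $N$ independent copies of $Z^{2k_\ell}/\E Z^{2k_\ell}$. Thus
\[
\frac{\sqrt N}{P_n}\log r_n(u)
=\sum_{\ell=1}^n\frac{\sqrt N\log(1+\xi_\ell(u))}{P_\ell}.
\]
Since $\E Z^{4k}\le4^k(\E Z^{2k})^2$, we have $\E\xi_\ell(u)^2\le16^\ell/N$. As
$16^n=N^{o(1)}$, with probability tending to $1$ all $|\xi_\ell(u)|$ are at most
$1/2$. On that event the $\ell$th term has mean absolute value at most
$2\cdot4^\ell/P_\ell$, which is summable.

For fixed $\ell$, the law of large numbers shows that the correlations entering
layer $\ell$ converge in probability to an odd polynomial in $\ip{u}{u'}$. Apply
the central limit theorem to each layer, conditionally on the earlier ones. It
shows that any fixed number of the processes $\sqrt N\xi_\ell$ converge jointly
to independent centered Gaussian processes $\Xi_\ell$. Their covariances are
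polynomials in $\ip{u}{u'}$ that vanish at $0$. Hence $(\sqrt N/P_n)\log r_n$
converges to the Gaussian process $\Xi=\sum_\ell\Xi_\ell/P_\ell$. This process
is continuous in probability, has positive variance, and takes independent
values at orthogonal inputs.

Since $P_n/\sqrt N\to\infty$, the length $r_n(u)$ tends to $\infty$ or to $0$
according to the sign of $\Xi(u)$. In the first case all but a vanishing
fraction of the coordinates of $x_D(u)$ equal $1$, and in the second case all
but a vanishing fraction equal $0$. So the kernels converge to
$1_{\{\Xi(u)>0\}}1_{\{\Xi(u')>0\}}$. This kernel is continuous, and its diagonal
entries at orthogonal inputs are independent fair bits.
Proposition~\ref{p:positive} shows that it is not on the list.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{l:compact}}
\label{a:compact}

Moving vectors of length at most $B$ by at most $\delta\le1$ changes their inner
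products by at most $\delta(2B+1)$. Together with tightness and Markov's
inequality, this gives the following. For every list $(y_a)$ and every
$\delta'>0$ there is a $\delta>0$ such that, for all large $n$, moving each
$y_a$ by at most $\delta$ changes the law of $(K_n(y_a,y_b))_{a,b}$ by at most
$\delta'$ in the L\'evy--Prokhorov metric.

By tightness, we can choose a subsequence along which these laws converge for
all lists from a countable dense set. By the previous paragraph they then form a
Cauchy sequence for every list, and the last assertion of the lemma holds. The
limits are consistent, so they define a random kernel $K$. It is continuous
because $\rho$ is a bounded continuous function of the entries. \qed

\section{Proof of Lemma~\ref{l:lip}}
\label{a:lip}

Let $t=d_T(G,G')$. Any two values of $F$ differ by at most $\Lambda$, so we may
assume that $t\le1$. Then $G$ and $G'$ have the same range, and simultaneous
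diagonalization gives $G=MM^\top$ and $G'=M\,\mathrm{diag}(e^{\mu_j})M^\top$,
with at most $m$ numbers $\mu_j\in[-t,t]$.

For $r\in[0,1]$, generate the rows in \eqref{e:gram} as $Mz_i$, where the
$z_{ij}\sim\Gauss(0,e^{r\mu_j})$ are independent. Write the result as
$Q=\beta_\ell^2{\bf 1}{\bf 1}^\top+\sum_iV_iV_i^\top$, with
$V_i=\phi_\ell(Mz_i)/\sqrt N$. Differentiating the Gaussian density gives
\[
\frac{d}{dr}\E F(Q)=\sum_i\E[F(Q)X_i],\qquad
X_i=\frac12\sum_j\mu_j\big(e^{-r\mu_j}z_{ij}^2-1\big).
\]
The variable $X_i$ is centered and independent of $Q_i=Q-V_iV_i^\top$. So we may
replace $F(Q)$ by $F(Q)-F(Q_i)$ in the $i$th term.

Let $l_i=V_i^\top Q^+V_i$ be the leverage of row $i$, where $Q^+$ is the
pseudoinverse. Then $V_iV_i^\top\preceq l_iQ$ and $\sum_il_i\le m$. Hence
$(1-l_i)Q\preceq Q_i\preceq Q$, and $\min\{1,d_T(Q,Q_i)\}\le2l_i$. It follows
that
\[
\left|\frac{d}{dr}\E F(Q)\right|\le2\Lambda\,\E\sum_il_i|X_i|
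\le2\Lambda m\,\E\max_i|X_i|\le C\Lambda t\log N.
\]
The last step uses the bound $O(\log(mN))$ on the expected maximum of $mN$
squared standard Gaussians. Integrating over $r$ finishes the proof. \qed

\section{Proof of Lemma~\ref{l:layer}}
\label{a:layer}

Let $\bar e=(1,\dots,1)/\sqrt N$. For $a\in A$, put
\[
w_a=(f_a^0(g_i^a)/\sqrt N)_i,\qquad z_a=(f_a^1(g_i^a)/\sqrt N)_i,\qquad
I_a=\{i:g_i^a\in R_a\},
\]
and let $I=\bigcup_{a\in A}I_a$. Then $B_a=(\beta_\ell,\mu_a\bar e+w_a)$. The
vector $w_a$ vanishes on $I_a$, and $z_a$ vanishes off $I_a$. The unmodified
step \eqref{e:gram} produces the Gram matrix of the vectors $B_a+(0,z_a)$ for
$a\in A$ and $B_b$ for $b\notin A$.

Let $\mathcal F_a$ be the $\sigma$-field generated by all $h_i^b$ with $b\ne a$.
Given $\mathcal F_a$, the $g_i^a$ are independent Gaussians with variance
$\lambda_a=\lambda_a(G)$. Let $U_a\subset\R^N$ be spanned by $\bar e$ and by the
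vectors formed from the last $N$ coordinates of the $B_b$, $b\ne a$. It is
$\mathcal F_a$-measurable and has dimension at most $m$. The space
$\R\times U_a$ contains $B_b$, and $\hat B_b$ when it is defined, for every
$b\ne a$.

\medskip\noindent{\bf Part (i).}
By \eqref{e:t}, $\Var(|w_a|^2)\le t_a^2\tau_a^2/N\le\eps s_a^4$. Also
$\Var\ip{w_a}{\bar e}\le\tau_a^2/N$. So w.o.p.\ $|w_a|^2$ is within $\eps s_a^2$
of $\tau_a^2$, and $\ip{w_a}{\bar e}$ is within $\eps s_a$ of $\E f_a^0(Z)$. In
particular $|w_a|\le2s_a$. If $w_a^\perp$ is the part of $w_a$ orthogonal to
$\bar e$, then the vectors
\[
\big(\beta_\ell,\ \mu_a+\ip{w_a}{\bar e},\ |w_a^\perp|\big)
\quad\mbox{and}\quad
\Big(\beta_\ell,\ \mu_a+\E f_a^0(Z),\ \sqrt{\Var f_a^0(Z)}\Big)
\]
are within $\eps s_a$ of each other. Their lengths are $|B_a|$ and $|\hat B_a|$,
so $|\hat B_a-B_a|\le\eps s_a$.

Let $\xi=w_a-\E[w_a\mid\mathcal F_a]$. Its coordinates are i.i.d.\ and bounded
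by $2t_a/\sqrt N$, and the Hermite expansion gives
$\E|\xi|^2=\Delta_a(\lambda_a)\le\tau_a^2$. Hence
$\Var(|\xi|^2)\le4t_a^2\tau_a^2/N\le\eps s_a^4$. Given $\mathcal F_a$, the
coordinates are independent and centered. So the projection of $\xi$ on the span
of $U_a$ and $\E[w_a\mid\mathcal F_a]$ has mean squared length at most
$4(m+1)t_a^2/N\le\eps s_a^2$. Therefore, w.o.p.,
\begin{equation}
\label{e:far}
\dist^2(B_a,\R\times U_a)=\dist^2(w_a,U_a)\ge\Delta_a(\lambda_a)-\eps s_a^2.
\end{equation}
The same bound holds for $\hat B_a$, with a different $\eps$. Since $e_a$ is
orthogonal to the other $Y_b$, the squared distance in (i) is at least
$\Delta_a(\lambda_a)+S_a-\eps s_a^2$. Now (i) follows from \eqref{e:lower}.

\medskip\noindent{\bf Part (ii).}
Let $\pi_i=\Pr(i\in I_a\mid\mathcal F_a)$. Lemma~\ref{l:hyper}, with
$r^2=1-\lambda_a$, gives $\E\pi_i^2\le p^{1+\gamma/2}$. By Cauchy--Schwarz,
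$\Pr(i\in I_a\cap I_b)\le p^{1+\gamma/4}$ for distinct $a,b\in A$. Our choice of
$p$ gives
\begin{equation}
\label{e:p}
Np^{1+\gamma/4}\le N^{-\gamma/16},
\end{equation}
so the sets $I_a$ are disjoint w.o.p.

Let $\Pi$ be the orthogonal projection on $U_a$. Every $x\in U_a$ satisfies
$x_i^2\le\Pi_{ii}|x|^2$. Since $\sum_i\Pi_{ii}^2\le m$,
\[
\E\sum_{i\in I_a}\Pi_{ii}=\E\sum_i\pi_i\Pi_{ii}\le\sqrt{mNp^{1+\gamma/2}}
\le\eps.
\]
So, writing $x_{I_a}$ for the restriction of $x$ to $I_a$, w.o.p.
\begin{equation}
\label{e:rows}
|x_{I_a}|\le\eps|x|\qquad\mbox{for all }x\in U_a.
\end{equation}

For $y\in\R^m$ and any numbers $S_a\ge pt_a^2/2$, which may depend on the rows,
define
\[
B(y)=\sum_by_bB_b,\qquad Q_S(y)=|B(y)|^2+\sum_{a\in A}S_ay_a^2.
\]
The following estimates hold w.o.p., simultaneously for all such $y$ and $S$. By
\eqref{e:far} and \eqref{e:lower},
\begin{equation}
\label{e:Q}
Q_S(y)\ge\gamma s_a^2y_a^2/4\qquad(a\in A).
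\end{equation}
The vector $B(y)-y_a(0,w_a)$ lies in $\R\times U_a$ and agrees with $B(y)$ on
$I_a$. By \eqref{e:rows} and \eqref{e:Q},
\begin{equation}
\label{e:small}
|B(y)_I|^2\le\eps\,Q_S(y).
\end{equation}
Let $Q_S^-$ be the form $Q_S$ with the coordinates in $I$ deleted from $B(y)$.
We identify quadratic forms with their matrices. By \eqref{e:small},
$d_T(Q_S,Q_S^-)\le\eps$.

For the modified step, $S_a\ge pt_a^2/2$ w.o.p. The bound
$|\hat B_a-B_a|\le\eps s_a$ and \eqref{e:Q} give $d_T(\tG_\ell,Q_S)\le\eps$. For
the unmodified step, put $S_a^*=|z_a|^2$. It has law $\nu_a$, so it too is at
least $pt_a^2/2$ w.o.p. When the $I_a$ are disjoint,
\[
y^\top G_\ell\,y=Q_{S^*}(y)+2\Big\langle B(y)_I,\sum_{a\in A}y_az_a\Big\rangle,
\qquad\Big|\sum_{a\in A}y_az_a\Big|^2\le Q_{S^*}(y),
\]
and \eqref{e:small} gives $d_T(G_\ell,Q_{S^*})\le\eps$. It therefore suffices to
couple $Q_S^-$ and $Q_{S^*}^-$ within Thompson distance $\eps$ w.o.p.

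First compare the law of one row $(f_a^1(g_i^a))_{a\in A}$ with the product of
its marginals. Under either law, the probability that coordinate $a$ alone is
nonzero, with a value in a given set, differs from its marginal probability by
at most the probability that two coordinates are nonzero. The total variation
distance between the two laws is thus $O(p^{1+\gamma/4})$. Summing over the rows
and using \eqref{e:p}, the vectors $S^*$ and $S$ have negligible total variation
distance.

Next, let $V_1,\dots,V_N$ be independent copies of the vector
$(\phi_\ell(h_1^b)/\sqrt N)_{b\in[m]}$ conditioned on $1\notin I$. Put
$M_n=\beta_\ell^2{\bf 1}{\bf 1}^\top+\sum_{j\le n}V_jV_j^\top$. Given $I$ and
the rows in $I$, the other rows are i.i.d.\ with this conditional law. So we can
realize the two forms as
\[
Q_{S^*}^-=M_{N-n^*}+\mathrm{diag}(S^*),\qquad
Q_S^-=M_{N-n}+\mathrm{diag}(S),
\]
where the diagonal matrices vanish outside $A$, both $n^*$ and $n$ have the law
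of $|I|$, the $V_j$ are independent of $(n^*,S^*,n,S)$, and $S=S^*$ w.o.p.

By exchangeability, each leverage $V_j^\top M_N^+V_j$ has mean at most $m/N$.
Since $\E|I|\le mNp$, the total leverage of the last $n$ rows has mean at most
$m^2p$, which is negligible. Hence $(1-\eps)M_N\preceq M_{N-n}\preceq M_N$
w.o.p., and the same holds for $n^*$. Adding one PSD matrix to two others does
not increase their Thompson distance, so $d_T(Q_S^-,Q_{S^*}^-)\le\eps$ w.o.p.
\qed

\begin{thebibliography}{99}
\small

\bibitem{agrawal} D.~Agrawal, T.~Papamarkou and J.~Hinkle. Wide neural networks
with bottlenecks are deep Gaussian processes. \emph{JMLR} 21, 2020.

\bibitem{aitchison} L.~Aitchison. Why bigger is not always better: on finite and
infinite neural networks. arXiv:1910.08013.

\bibitem{bordino} A.~Bordino, S.~Favaro and S.~Fortini. Infinitely wide limits
for deep Stable neural networks: sub-linear, linear and super-linear activation
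functions. arXiv:2304.04008.

\bibitem{celli} L.~Celli. Wide neural networks with general weights: convergence
rate and explicit dependence on the hyper-parameters. arXiv:2601.21539.

\bibitem{daniely} A.~Daniely, R.~Frostig and Y.~Singer. Toward deeper
understanding of neural networks: the power of initialization and a dual view on
expressivity. \emph{NIPS}, 2016.

\bibitem{favaro} S.~Favaro, S.~Fortini and S.~Peluchetti. Stable behaviour of
infinitely wide deep neural networks. arXiv:2003.00394.

\bibitem{gk} B.~V. Gnedenko and A.~N. Kolmogorov. \emph{Limit Distributions for
Sums of Independent Random Variables}. Addison-Wesley, 1954.

\bibitem{hanin} B.~Hanin. Random neural networks in the infinite width limit as
Gaussian processes. arXiv:2107.01562.

\bibitem{husler} J.~H\"usler and R.-D. Reiss. Maxima of normal random vectors:
between independence and complete dependence. \emph{Statist.\ Probab.\ Lett.} 7,
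1989.

\bibitem{kabluchko} Z.~Kabluchko, M.~Schlather and L.~de Haan. Stationary
max-stable fields associated to negative definite functions. \emph{Ann.\
Probab.} 37, 2009.

\bibitem{lee} J.~Lee, Y.~Bahri, R.~Novak, S.~S. Schoenholz, J.~Pennington and
J.~Sohl-Dickstein. Deep neural networks as Gaussian processes. \emph{ICLR},
2018.

\bibitem{li} M.~B. Li, M.~Nica and D.~M. Roy. The neural covariance SDE: shaped
infinite depth-and-width networks at initialization. \emph{NeurIPS}, 2022.

\bibitem{long} P.~M. Long and H.~Sedghi. On the effect of the activation
function on the distribution of hidden nodes in a deep network.
arXiv:1901.02104.

\bibitem{maiorov} V.~Maiorov and A.~Pinkus. Lower bounds for approximation by
MLP neural networks. \emph{Neurocomputing} 25, 1999.

\bibitem{matthews} A.~G. de~G. Matthews, M.~Rowland, J.~Hron, R.~E. Turner and
Z.~Ghahramani. Gaussian process behaviour in wide deep neural networks.
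arXiv:1804.11271.

\bibitem{neal} R.~M. Neal. \emph{Bayesian Learning for Neural Networks}.
Springer, 1996.

\bibitem{nelson} E.~Nelson. The free Markoff field. \emph{J.\ Funct.\ Anal.} 12,
1973.

\bibitem{nica} M.~Nica and J.~Ortmann. Para-Gaussian approximations of random
deep neural networks. arXiv:2610.37388.

\bibitem{parhi} R.~Parhi, P.~Bohra, A.~El Biari, M.~Pourya and M.~Unser. Random
ReLU neural networks as non-Gaussian processes. arXiv:2405.10229.

\bibitem{poole} B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein and S.~Ganguli.
Exponential expressivity in deep neural networks through transient chaos.
\emph{NIPS}, 2016.

\bibitem{rahimi} A.~Rahimi and B.~Recht. Random features for large-scale kernel
machines. \emph{NIPS}, 2007.

\bibitem{schoenberg} I.~J. Schoenberg. Metric spaces and completely monotone
functions. \emph{Ann.\ of Math.} 39, 1938.

\bibitem{sendera} M.~Sendera, A.~Sorkhei and T.~Ku\'smierczyk. Revisiting the
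equivalence of Bayesian neural networks and Gaussian processes: on the
importance of learning activations. arXiv:2410.15777.

\bibitem{sibuya} M.~Sibuya. Bivariate extreme statistics, I. \emph{Ann.\ Inst.\
Statist.\ Math.} 11, 1960.

\bibitem{simon} J.~B. Simon, S.~Anand and M.~R. DeWeese. Reverse engineering the
neural tangent kernel. \emph{ICML}, 2022.

\bibitem{thompson} A.~C. Thompson. On certain contraction mappings in a
partially ordered vector space. \emph{Proc.\ Amer.\ Math.\ Soc.} 14, 1963.

\end{thebibliography}

\end{document}
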